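# Active particles in harmonic traps: a Jarzynski inequality and the maximum work per bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which second law constrains the mechanical work on an active particle when both the center and the stiffness of a harmonic trap are controlled. We allow any number of coordinates, with or without inertia, driven by uncorrelated stationary noises with a common spectral temperature $T(\Omega)$. For Gaussian noise, the inequality $\langle e^{-(W-\Delta F)/\Theta}\rangle\le1$ holds for all such systems and all protocols started in the steady state if and only if $\Omega/T(\Omega)-\Omega/\Theta$ is nondecreasing. Here $\Delta F$ is the quasistatic work. The same condition is necessary and sufficient for feedback to gain at most $\Theta\ln2$ per bit. For active Ornstein–Uhlenbeck particles, the least such $\Theta$ is the sum of the thermal and active diffusivities, and it is sharp already for one overdamped coordinate. For spectra peaked at nonzero frequency, stiffness control of an inertial particle beats every engine of fixed stiffness. For run-and-tumble particles with nonzero thermal noise, we prove both inequalities at an explicit temperature, optimal up to a factor logarithmic in the activity.

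## I. Introduction

In a thermal bath, a single temperature governs both the fluctuations of work and the value of information. It appears in the Jarzynski equality [3], and it limits the work that feedback can gain per bit [4]. Information engines driven by active noise can exceed the thermal limits [5–7], which raises the question of what limits them.

Schüttler, Garcia-Millan, Cates and Loos [1,2] studied this question for an active Ornstein–Uhlenbeck particle (AOUP) and a run-and-tumble particle (RTP) in a moving trap. They priced information at the active diffusivity $D_v$ and found an efficiency of at most $1/(4\ln2)$ for their design. They suggested that machines which also adjust the stiffness could do better. Further feedback schemes and multiparameter protocols have since been optimized [8,9].

A bound covering all such machines would follow from a Jarzynski equality. However, Szamel [10] showed that no effective temperature makes this equality hold for a trapped AOUP. Known substitutes modify the work or add entropic terms [11–14].

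Here we keep the mechanical work and replace the equality by an inequality. For Gaussian noise and harmonic control, with arbitrary mass and dimension, we find the exact least temperature at which it holds. For a differentiable spectral temperature it is given by

$$
\frac1{T_*}=\inf_{\Omega>0}\frac{d}{d\Omega}\frac{\Omega}{T(\Omega)},
$$

with $T_*=\infty$ if the infimum is not positive. The supremum of the work per bit over the same class of machines is $T_*\ln2$. For RTPs with thermal noise we obtain both inequalities at a finite temperature, but we do not determine the optimal one.

The closest earlier results concern average work in quantum engines. Alicki and Gelbwaser-Klimovsky [15] identified the sign of the above derivative as a criterion for work extraction. Aguilar and Paz [16] proved that cyclic linear engines coupled to one reservoir need population inversion. Our statement on average work is a classical, finite-time version of theirs. The new results concern fluctuations and feedback, for which the size of the derivative matters. In the language of Ref. [17], $T_*$ is the supremum of the virtual temperatures of pairs of noise modes.

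Section II defines the model. Sections III and IV treat open- and closed-loop control, Sec. V constructs engines that approach the bounds, and Sec. VI treats RTPs. We conclude in Sec. VII and prove four lemmas in the appendices.

## II. Model

### A. Dynamics and steady state

With friction and $k_{\rm B}$ set to one, the position $x\in\mathbb R^N$ obeys

$$
m\ddot x+\dot x=-\nabla V_t(x)+\zeta(t),\qquad \zeta=v+\sqrt{2D}\,\xi. \tag{1}
$$

Here $m,D\ge0$ and $\xi$ is unit white noise. The self-propulsion $v$ is a measurable stationary process with zero mean, independent of $\xi$ and unaffected by the control. We assume $\langle v_a(t)v_b(t')\rangle=\delta_{ab}C(t-t')$, with $C$ continuous and integrable. The setting of Ref. [1] has $N=1$ and $m=0$. Larger $N$ includes elastic networks of active particles.

The spectral temperature

$$
T(\Omega)=D+\int_0^\infty C(t)\cos\Omega t\,dt \tag{2}
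$$

is the usual fluctuation–dissipation ratio [22]. It is bounded and continuous, and we assume that it is positive for all $\Omega\ge0$.

For an AOUP, the components of $v$ are independent Ornstein–Uhlenbeck processes. For an RTP, they flip independently between $\pm\omega$ at rate $1/(2\tau)$. Both have $C(t)=\omega^2e^{-|t|/\tau}$, so

$$
T(\Omega)=D+\frac{D_v}{1+\Omega^2\tau^2},\qquad D_v=\omega^2\tau. \tag{3}
$$

A *trap* is a potential $\frac12(x-\lambda)^{\mathsf T}K(x-\lambda)$ with $K$ symmetric and positive definite. Its steady state has positional covariance $\sigma(K)$, where

$$
\sigma(k)=\frac2\pi\int_0^\infty\frac{T(\Omega)\,d\Omega}{(k-m\Omega^2)^2+\Omega^2}. \tag{4}
$$

### B. Work and information

A *protocol* is a family $V_t$ of polynomials of degree at most two, with coefficients of bounded variation in $t$. It equals a trap $V_0$ for $t<0$ and a trap $V_{\rm f}$ for $t>t_{\rm f}$. It is a *cycle* if $V_{\rm f}=V_0$. Jumps are allowed, and intermediate potentials need not confine. The particle always starts in the steady state of $V_0$.

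The work input is the Stieltjes integral

$$
W=\int(dV_t)(x(t)). \tag{5}
$$

The quasistatic work is $\Delta F=F(K_{\rm f})-F(K_0)$, where

$$
F(K)=\operatorname{tr}f(K),\qquad f'(k)=\tfrac12\sigma(k). \tag{6}
$$

For overdamped AOUPs and RTPs, $f(k)=\frac D2\ln k+\frac{D_v}2\ln\frac{k}{1+k\tau}$.

A feedback controller takes finitely many readings $y_j$ at fixed times. Each is drawn from a distribution that depends on the earlier readings and on a quantity $Z_j$. This quantity may be any function of the history of the particle and its noise up to that time. The subsequent potential is a measurable function of the readings obtained so far. The acquired information, in nats, is [4]

$$
\mathcal I=\sum_j I(Z_j;y_j\mid y_1,\dots,y_{j-1}). \tag{7}
$$

We consider schemes for which $\langle W-\Delta F\rangle$ exists.

### C. Central question: which temperature bounds the work?

We seek the temperatures $0<\Theta<\infty$ for which every open-loop protocol satisfies

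$$
\big\langle e^{-(W-\Delta F)/\Theta}\big\rangle\le1, \tag{8}
$$

and every feedback scheme satisfies

$$
\langle W-\Delta F\rangle\ge-\Theta\,\mathcal I. \tag{9}
$$

If either inequality holds at some $\Theta$, it holds at all larger $\Theta$. For Eq. (8) this follows from Jensen's inequality.

Define

$$
T_*=\min\Big\{\Theta>0:\ \frac{\Omega}{T(\Omega)}-\frac\Omega\Theta\ \text{ is nondecreasing on }[0,\infty)\Big\}, \tag{10}
$$

with $T_*=\infty$ if the set is empty. The function in Eq. (10) vanishes at zero, so $T_*\ge\sup T$. If $T$ is nonincreasing, then $\Omega[1/T(\Omega)-1/T(0)]$ is nondecreasing, and hence $T_*=T(0)$.

## III. Open-loop control

**Theorem 1.** *For every $N$, every $m\ge0$ and every open-loop protocol:*

*(a) If $T(\Omega)/\Omega$ is nonincreasing, then $\langle W\rangle\ge\Delta F$. The noise need not be Gaussian.*

*(b) If the noise is Gaussian and $\Theta\ge T_*$, then Eq. (8) holds.*

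The proof uses the fact that a harmonic cycle acts on the Fourier modes of the noise as a symplectic map.

### A. Reduction to finitely many oscillators

**Lemma 1.** *Every protocol can be continued to a sequence of cycles whose additional work $W'$ satisfies $\langle W'\rangle\to-\Delta F$. For Gaussian noise and for RTPs, also $W'\to-\Delta F$ in probability.*

The proof is in App. A. Together with Fatou's lemma, it reduces Theorem 1 to cycles.

Let $\mathcal H=L^2(\mathbb R;\mathbb R^N)$, with inner product $(\cdot,\cdot)$. The noise defines random variables $(e,\zeta)$ for $e\in\mathcal H$. Their covariance operator is the Fourier multiplier $2T$. By linearity, $x(t)=\bar x(t)+X(t)\zeta$, with $\bar x$ deterministic and $X(t):\mathcal H\to\mathbb R^N$ bounded. Thus

$$
4W=(\zeta,(M-1)\zeta)+2(b,\zeta)+c, \tag{11}
$$

where $b\in\mathcal H$, $c\in\mathbb R$, and $M-1=2\int X(t)^{\mathsf T}dK(t)X(t)$ is trace class.

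Divide $(0,\Lambda]$ into cells $I_j$ of width $\delta$, with right endpoints $\Omega_j$. Writing $\hat\zeta(\Omega)=\int\zeta(t)e^{i\Omega t}dt$, set

$$
\zeta_j=\frac1{\sqrt{\pi\delta}}\int_{I_j}\hat\zeta\,d\Omega,\qquad z_j=\frac{\zeta_j}{\sqrt{2\Omega_j}},\qquad H(z)=\frac12\sum_j\Omega_j|z_j|^2.
$$

The real and imaginary parts of $\zeta_j\in\mathbb C^N$ are coordinates along an orthonormal family in $\mathcal H$. We treat those of $z_j$ as canonical pairs. Let $T_\delta$ equal $T(\Omega_j)$ on $I_j$ and zero beyond $\Lambda$.

**Lemma 2.** *For every cycle there are affine symplectic maps $z\mapsto Sz+p$ such that*

$$
W_\delta=H(Sz+p)-H(z) \tag{12}
$$

*has the following properties as $\delta\to0$, with $\Lambda\to\infty$ slowly enough.*

*(i) Its coefficients $(M_\delta,b_\delta,c_\delta)$ in the form (11) converge to $(M,b,c)$, with $M_\delta-M\to0$ in trace norm.*

*(ii) If $W$ and $W_\delta$ are evaluated on suitably coupled Gaussian noises with spectral temperatures $T$ and $T_\delta$, then $\langle|W_\delta-W|\rangle\to0$.*

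This is a variant of the oscillator representation of a bath [21], proved in App. B. From now on we label the scalar complex modes by $j=1,\dots,d$, with $\Omega_1\le\dots\le\Omega_d$.

### B. Inequalities for symplectic maps

Write $[a]$ for the real $2d\times2d$ diagonal matrix that multiplies mode $j$ by $a_j$.

**Lemma 3.** *Let $S$ be symplectic. Let $a\ge0$ and $a'>0$ be nondecreasing sequences, and let $n\ge0$ be nonincreasing. Then*

$$
\operatorname{tr}\big([n]S^{\mathsf T}[a]S\big)\ge2\sum_jn_ja_j, \tag{13a}
$$

$$
\det\big([a]+S^{\mathsf T}[a']S\big)\ge\prod_j(a_j+a'_j)^2, \tag{13b}
$$

$$
\operatorname{tr}\Big([n]\ln\big([\Omega]^{-1/2}S^{\mathsf T}[\Omega]S[\Omega]^{-1/2}\big)\Big)\ge0. \tag{13c}
$$

These are forms of Gaussian passivity [18] and of known majorization results for symplectic eigenvalues [19,20]. Appendix C gives direct proofs. We need Eq. (13c) only for RTPs.

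### C. Average work and work fluctuations

*Proof of Theorem 1.* The average work depends only on the covariance of the noise, so we may take Gaussian noise in both parts. In Lemma 2(ii), the real and imaginary parts of $z_j$ are independent, with variance

$$
n_j=T(\Omega_j)/\Omega_j.
$$

If $n$ is nonincreasing, Eq. (13a) gives

$$
\langle W_\delta\rangle=\tfrac12\operatorname{tr}\big([n]S^{\mathsf T}[\Omega]S\big)-\sum_jn_j\Omega_j+H(p)\ge0.
$$

Taking the limit proves (a).

For (b), put $a'_j=\Omega_j/\Theta$ and $a_j=1/n_j-a'_j$. By Eq. (10), $a$ is nonnegative and nondecreasing. We have

$$
\langle e^{-W_\delta/\Theta}\rangle=\int\frac{d^{2d}z}{\prod_j2\pi n_j}\exp\Big[-\tfrac12z^{\mathsf T}[a]z-\tfrac12(Sz+p)^{\mathsf T}[a'](Sz+p)\Big].
$$

The exponent is nowhere positive. Completing the square and applying Eq. (13b) therefore yields

$$
\langle e^{-W_\delta/\Theta}\rangle\le\frac{\prod_j(a_j+a'_j)}{\det([a]+S^{\mathsf T}[a']S)^{1/2}}\le1. \tag{14}
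$$

Lemma 2(ii) and Fatou's lemma complete the proof. ∎

In particular, no open-loop harmonic cycle extracts work on average from AOUPs or RTPs. For AOUPs, Markov's inequality also gives

$$
\operatorname{Prob}(W\le\Delta F-w)\le e^{-w/(D+D_v)},\qquad w\ge0, \tag{15}
$$

whatever the duration, the stiffness schedule or the number of particles.

## IV. Closed-loop control

**Theorem 2.** *Suppose that Eq. (8) holds for each protocol a controller can select, when that protocol is run open-loop. Then the feedback scheme satisfies Eq. (9). In particular, for Gaussian noise and $\Theta\ge T_*$, Eq. (9) holds for all measurements and all harmonic feedback.*

*Proof.* Let $\mathcal N=(v,\xi)$ be the whole noise history and $y$ the whole record. Given the earlier readings, $Z_j$ is a function of $\mathcal N$, and $y_j$ depends on $\mathcal N$ only through $Z_j$. We may therefore replace $Z_j$ by $\mathcal N$ in Eq. (7). The chain rule gives $\mathcal I=I(\mathcal N;y)$.

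This is the relative entropy of the joint law of $(\mathcal N,y)$ with respect to the product of its marginals. The Gibbs variational inequality, applied to $G(\mathcal N,y)=-(W-\Delta F)/\Theta$, reads

$$
\langle G\rangle_{\rm joint}\le\mathcal I+\ln\langle e^G\rangle_{\rm product}.
$$

Under the product law, the protocol selected by $y$ acts on an independent particle. The logarithm is thus nonpositive by Eq. (8). ∎

## V. Information engines

We now show that the spectral conditions above cannot be weakened.

**Theorem 3.**

*(a) For any noise of Sec. II and any $\Theta<T(0)$, Eqs. (8) and (9) both fail for some protocols with $N=1$ and $m=0$.*

*(b) For Gaussian noise and any $\Theta<T_*$, Eqs. (8) and (9) both fail for some cycles with $N=2$ and sufficiently large $m$.*

*(c) If $T(\Omega)/\Omega$ fails to be nonincreasing, some open-loop cycle with $N=2$ and sufficiently large $m$ has $\langle W\rangle<0$. The noise need not be Gaussian.*

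By Theorem 2, it suffices in (a) and (b) to violate Eq. (9).

### A. A soft trap

We use a single noisy position reading, as in Ref. [23]. Let $y$ equal $x(0)$ plus an independent Gaussian error of variance $\epsilon^2$. Move the center from $0$ to $\sigma y/(\sigma+\epsilon^2)$, where $\sigma=\sigma(k)$. Then $\Delta F=0$ and

$$
-\langle W\rangle=\frac{k\sigma^2}{2(\sigma+\epsilon^2)},\qquad \mathcal I\le\frac12\ln\Big(1+\frac\sigma{\epsilon^2}\Big)\le\frac\sigma{2\epsilon^2}.
$$

The information bound holds for any positional distribution, since Gaussians maximize entropy at fixed variance. The work per nat is at least $k\sigma\epsilon^2/(\sigma+\epsilon^2)$. By Eq. (4), this tends to $T(0)$ as $\epsilon\to\infty$ and then $k\to0$. This proves (a).

### B. A two-mode engine

Fix $\Omega_1>\Omega_2>0$, and put $\Delta=\Omega_1-\Omega_2$ and $n_j=T(\Omega_j)/\Omega_j$. With $q=\sqrt m\,x$, take

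$$
V_t=\tfrac12\Omega_1^2q_1^2+\tfrac12\Omega_2^2q_2^2+h(t)q_1q_2.
$$

Equation (1) becomes $\ddot q+\dot q/m=-\nabla_qV_t+\zeta/\sqrt m$. On a fixed time interval, the effects of friction and noise vanish in mean square as $m\to\infty$.

In the initial steady state, $q_1,q_2,\dot q_1,\dot q_2$ are uncorrelated. The moments $\Omega_j^2\langle q_j^2\rangle$ and $\langle\dot q_j^2\rangle$ are averages of $T$ against the probability densities

$$
\frac{(2m/\pi)\,\Omega_j^2}{m^2(\Omega_j^2-\Omega^2)^2+\Omega^2}\quad\text{and}\quad\frac{(2m/\pi)\,\Omega^2}{m^2(\Omega_j^2-\Omega^2)^2+\Omega^2}.
$$

Both concentrate at $\Omega_j$. Hence the amplitudes $A_j=(\Omega_jq_j+i\dot q_j)/\sqrt{2\Omega_j}$ have $\langle|A_j|^2\rangle\to n_j$. For Gaussian noise they become independent circular Gaussians.

In the limit $m\to\infty$,

$$
\dot A_1=-i\Omega_1A_1-\frac{ih(t)}{2\sqrt{\Omega_1\Omega_2}}(A_2+\bar A_2),
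$$

and likewise with the indices exchanged. Choose $h(t)=4\varphi\sqrt{\Omega_1\Omega_2}\,L^{-1}\sin(t\Delta)$ on $[0,L]$, and $h=0$ otherwise.

In the variables $e^{i\Omega_jt}A_j$ and the time $t/L$, the equations are linear with bounded coefficients. As $L\to\infty$ these converge weakly to their averages, so the propagator converges to

$$
(A_1,A_2)\mapsto(A_1\cos\varphi+A_2\sin\varphi,\ A_2\cos\varphi-A_1\sin\varphi).
$$

The work is the change in $\sum_j\Omega_j|A_j|^2$. Up to an error that vanishes in $L^1$ as $m\to\infty$ and then $L\to\infty$, it equals

$$
W=\Delta\big[(|A_2|^2-|A_1|^2)\sin^2\varphi+Y\sin2\varphi\big],\qquad Y=\operatorname{Re}(A_1\bar A_2), \tag{16}
$$

with the amplitudes evaluated at $t=0$. If $n_1>n_2$, the choice $\varphi=\pi/2$ gives negative average work. This proves (c).

For (b), since $\Theta<T_*$, we can choose the frequencies so that

$$
1/n_1-1/n_2<\Delta/\Theta. \tag{17}
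$$

The controller weakly measures the correlation $Y$. Let $Y_R=Y\mathbf 1_{|Y|\le R}$, and draw $y=\pm1$ with probability $(1+\epsilon yY_R)/2$, where $\epsilon R<1$. Since $Y_R$ is symmetric,

$$
\mathcal I=\tfrac12\epsilon^2\langle Y_R^2\rangle+O(\epsilon^4).
$$

Apply the cycle with $\varphi=-y\epsilon\Theta/(2\Delta)$. Equation (16) gives

$$
-\langle W\rangle-\Theta\mathcal I=\frac{\epsilon^2\Theta}4\Big[2\langle Y_R^2\rangle-\frac{\Theta(n_2-n_1)}\Delta\Big]+O(\epsilon^4).
$$

As $R\to\infty$, $2\langle Y_R^2\rangle\to n_1n_2$, and the bracket becomes positive by Eq. (17). Fix a large $R$ and then a small $\epsilon$. Both $\langle W\rangle$ and $\mathcal I$ converge in the limits above, so the violation persists at large finite $L$ and $m$. ∎

### C. Information efficiency

For Gaussian noise, Theorems 2 and 3 give

$$
\sup\frac{-\langle W-\Delta F\rangle}{\mathcal I}=T_*, \tag{18}
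$$

where the supremum is over dimensions, masses, measurements and harmonic feedback with $0<\mathcal I<\infty$.

For AOUP engines with $\Delta F=0$, the efficiency $\eta=-\langle W\rangle/(D_v\mathcal I)$ of Ref. [1] therefore satisfies

$$
\sup\eta=1+D/D_v. \tag{19}
$$

A controller that pays $D+D_v$ per nat can never make a net gain, whereas at any lower price some engine does. A soft trap of fixed stiffness already approaches this supremum, so stiffness control cannot raise it.

Spectra peaked at nonzero frequency behave differently. At fixed stiffness, the matrix $S$ constructed in App. B only rotates the phase of each mode. Then Eq. (13b) is an equality for any ordering of $a$, and Eq. (14) needs only $a\ge0$. Engines of fixed stiffness thus gain at most $\sup T$ per nat.

Now suppose that $T$ attains its maximum at $\Omega_{\max}$, with $T(\Omega_{\max})>T(0)$. For $\Theta=\sup T$, the function in Eq. (10) is positive near zero and vanishes at $\Omega_{\max}$. Hence $T_*>\sup T$, and the two-mode engine beats every engine of fixed stiffness.

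As an example, take Gaussian propulsion with $C(t)=\omega^2e^{-|t|/\tau}\cos\Omega_0t$ and $D=0$. At $\Omega_0\tau=1$, one finds $\sup T\approx0.60D_v$ and $T_*\approx0.71D_v$. At $\Omega_0\tau=2$, the ratio $T(\Omega)/\Omega$ increases near $\Omega\tau=\sqrt2$, and a heavy particle delivers work without any measurement.

## VI. Run-and-tumble particles

Theorem 1(a) covers the average work of RTPs. Their work fluctuations require a separate argument.

**Theorem 4.** *For RTPs with $D>0$, Eqs. (8) and (9) hold for all $N$, $m$, protocols and feedback schemes whenever*

$$
\Theta\ge T_+:=(D+8D_v)\min\Big\{1+\frac{D_v}D,\ 6+2\ln\Big(1+\frac{8D_v}D\Big)\Big\}. \tag{20}
$$

By Theorem 3(a), the optimal temperature lies between $D+D_v$ and $T_+$. Their ratio is $O(\ln(2+D_v/D))$.

### A. Entropy cost of changing two moments

The following estimate replaces Gaussianity. It is proved in App. D.

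**Lemma 4.** *Let $e_1,\dots,e_r\in\mathcal H$ be orthonormal and compactly supported. Let $v_i=(e_i,v)$ have variance $\gamma_i^2$ under the RTP law $P$. Suppose that $d\nu/dP$ is a function of $v_1,\dots,v_r$, bounded above and away from zero. If $v_i$ has mean $\bar v_i$ and standard deviation $s_i$ under $\nu$, then*

$$
\sum_i\big[\bar v_i^2+(s_i-\gamma_i)^2\big]\le32D_v\,\mathrm{KL}(\nu\Vert P). \tag{21}
$$

### B. Exponential averages of quadratic forms

Let $\Theta$ be either of the two values whose minimum is $T_+$. Take orthonormal $e_1,\dots,e_r$, numbers $\mu_i>0$ and real $b_i$. In this section, write $\zeta_i=(e_i,\zeta)$ and $u_i=\mu_i-1$. We claim that

$$
\ln\Big\langle\exp\Big[-\frac1{4\Theta}\sum_i\Big(u_i\zeta_i^2+2b_i\zeta_i+\frac{b_i^2}{\mu_i}\Big)\Big]\Big\rangle\le-\frac1{4\Theta}\sum_i\langle\zeta_i^2\rangle\ln\mu_i. \tag{22}
$$

By approximation and Fatou's lemma, we may assume that the $e_i$ have compact support. The $v_i$ are then bounded.

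Set $\theta=D/\Theta$ and $\theta'=(D+8D_v)/\Theta<1$. The thermal parts of the $\zeta_i$ are independent Gaussians of variance $2D$. Integrating them out turns the left side of Eq. (22) into

$$
-\frac12\sum_i\ln(1+\theta u_i)+\ln\big\langle e^{-\sum_iQ_i(v_i)/4\Theta}\big\rangle,\qquad Q_i(v)=\frac{u_iv^2+2b_iv+(1-\theta)b_i^2/\mu_i}{1+\theta u_i}.
$$

Let $\nu$ be $P$ tilted by the last exponential. The last logarithm equals $-\sum_i\langle Q_i\rangle_\nu/4\Theta-\mathrm{KL}(\nu\Vert P)$. By Lemma 4, it is at most

$$
-\frac1{4\Theta}\sum_i\Big[Q_i(\bar v_i)+\frac{\bar v_i^2}{\theta'-\theta}+\frac{u_is_i^2}{1+\theta u_i}+\frac{(s_i-\gamma_i)^2}{\theta'-\theta}\Big].
$$

The first two terms have a nonnegative sum, because $Q_i(v)+v^2/(1-\theta)$ is a perfect square. The minimum of the last two over $s_i$ is $\gamma_i^2u_i/(1+\theta'u_i)$.

Drop the index and define

$$
\phi(s)=\ln(1+su)-s\ln\mu.
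$$

This function is concave on $[0,1]$ and vanishes at both endpoints, so $\phi\ge0$. Since $\langle\zeta_i^2\rangle=2D+\gamma_i^2$, Eq. (22) follows if $\phi(\theta)+\gamma^2\phi'(\theta')/(2\Theta)\ge0$. As $\gamma^2\le2D_v$, it remains to prove

$$
\phi(\theta)+\frac{D_v}\Theta\,\phi'(\theta')\ge0\qquad\text{whenever }\phi'(\theta')<0. \tag{23}
$$

*First value of $\Theta$.* Here $\theta'=D/(D+D_v)$. Concavity gives

$$
-\phi'(\theta')\le\frac{\phi(\theta')}{1-\theta'}\le\frac{\theta'\,\phi(\theta)}{\theta(1-\theta')}=\frac\Theta{D_v}\phi(\theta).
$$

*Second value of $\Theta$.* Here $\theta'=1/R$, with $R=6+2\ln(1+8D_v/D)$. Put $\ell=\ln\mu$.

- If $\ell\le0$, then $\phi'(\theta')\ge\phi'(1/2)=2\tanh(\ell/2)-\ell\ge0$.
- If $0<\ell\le R-2$, then $u\ge\ell+\ell^2/2$ and $\theta'\le1/(2+\ell)$. Hence $1/u+\theta'\le1/\ell$, and again $\phi'(\theta')\ge0$.
- If $\ell>R-2$, use $\phi(\theta)\ge\ln\theta+(1-\theta)\ell$ and $\phi'(\theta')\ge-\ell$. The left side of Eq. (23) is at least $\ln\theta+(1-1/R)(R-2)\ge R/2-\ln R>0$.

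This proves Eq. (22).

### C. Work fluctuations

*Proof of Theorem 4.* By Lemma 1 and Theorem 2, it suffices to prove Eq. (8) for cycles.

On the span of the finitely many modes, $M_\delta$ is the matrix inside the logarithm in Eq. (13c). On the orthogonal complement it is the identity. The spectrum (3) is nonincreasing, so Eqs. (12) and (13c) give

$$
M_\delta>0,\qquad\det M_\delta=1,\qquad c_\delta=(b_\delta,M_\delta^{-1}b_\delta),\qquad\operatorname{tr}(T_\delta\ln M_\delta)\ge0.
$$

By Lemma 2(i), $M\ge0$ has Fredholm determinant one, so it is boundedly invertible. Consequently $M_\delta^{-1}\to M^{-1}$, and $\ln M_\delta\to\ln M$ in trace norm. Since $T_\delta\to T$ strongly and boundedly,

$$
c=(b,M^{-1}b),\qquad\operatorname{tr}(T\ln M)\ge0. \tag{24}
$$

Apply Eq. (22) to the first $r$ vectors of an eigenbasis of $M$, with eigenvalues $\mu_i$ and $b_i=(e_i,b)$. As $r\to\infty$, the sum in the exponent converges to $4W$ in $L^1$. Fatou's lemma gives

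$$
\ln\langle e^{-W/\Theta}\rangle\le-\frac{\operatorname{tr}(T\ln M)}{2\Theta}\le0.\qquad∎
$$

## VII. Conclusion

For Gaussian noise under harmonic control, one temperature $T_*$ governs both work fluctuations and the value of information. It can be computed from the frequency-dependent fluctuation–dissipation ratio. For AOUPs it equals $D+D_v$. The Jarzynski equality ruled out in Ref. [10] thus survives as a sharp inequality, and it fixes the highest efficiency of any harmonic AOUP engine.

For RTPs, the average-work law holds for all $D\ge0$. We have proved the fluctuation and feedback laws only for $D>0$, and whether they hold at $D+D_v$ remains open. For nonmonotone spectra our engines use inertia, so the optimal temperature among overdamped systems alone may be lower than $T_*$. Finally, our results do not cover general confinements, whose cyclic variation can extract work at constant activity without measurement [25].

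## Appendix A: Closing a protocol

Return from $(K_{\rm f},\lambda_{\rm f})$ to $(K_0,\lambda_0)$ along a straight line in $r$ equal jumps, waiting a time $L$ before each. All intermediate potentials are traps.

Fix $r$ and let $L\to\infty$. Exponential relaxation makes the position at each jump approach, in mean square, the stationary solution for the current trap. By Eq. (6), the average work of a jump $\delta K$ tends to

$$
\tfrac12\operatorname{tr}[\sigma(K)\delta K]+O(r^{-2})=\delta F+O(r^{-2}).
$$

For Gaussian noise, the positions at different jumps become independent, because their covariances vanish. For RTPs, each position is approximated in mean square by a functional of the noise during the preceding time $L/2$. These windows become independent because the telegraph process mixes exponentially.

In both cases, the limiting law of $W'$ has mean $-\Delta F+O(1/r)$ and variance $O(1/r)$. Letting $L$ grow fast enough with $r$ proves Lemma 1. ∎

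## Appendix B: Oscillator approximation

Take $\lambda_0=0$ and put $U_t=V_t-V_0$. The response function $\chi$ of the initial trap has transform $\hat\chi=(K_0-m\Omega^2-i\Omega)^{-1}$. Equation (1) is equivalent to

$$
x(t)=x_0(t)-\int_0^t\chi(t-s)\nabla U_s(x(s))\,ds, \tag{B1}
$$

where

$$
x_0(t)=\frac1\pi\operatorname{Re}\int_0^\infty\hat\chi\hat\zeta e^{-i\Omega t}d\Omega,\qquad\chi(t)=\frac2\pi\int_0^\infty\Omega\hat\chi\hat\chi^\dagger\sin\Omega t\,d\Omega. \tag{B2}
$$

The second formula is sine inversion in $L^2(0,\infty)$, using $\operatorname{Im}\hat\chi=\Omega\hat\chi\hat\chi^\dagger$.

Here $j$ labels frequency cells. Set $G_j=\sqrt{\delta/\pi}\,\hat\chi(\Omega_j)$ and $x_\delta=\operatorname{Re}\sum_jG_j\zeta_j$. Starting from the amplitudes of the noise, evolve with the Hamiltonian $H(z)+U_t(x_\delta)$:

$$
\dot\zeta_j=-i\Omega_j\zeta_j-2i\Omega_jG_j^\dagger\nabla U_t(x_\delta).
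$$

The flow is affine and symplectic. Since $U_t$ vanishes before and after the cycle, energy balance identifies $\int(dU_t)(x_\delta(t))$ with Eq. (12).

By variation of constants, $x_\delta$ solves Eq. (B1) with $x_0$ and $\chi$ replaced by

$$
x_{0,\delta}(t)=\operatorname{Re}\sum_jG_j\zeta_j(0)e^{-i\Omega_jt},\qquad\chi_\delta(t)=2\sum_j\Omega_jG_jG_j^\dagger\sin\Omega_jt.
$$

These discretize Eq. (B2). The function $\hat\chi$ is continuous and square integrable. Plancherel's theorem controls the frequencies above $\Lambda$, and uniform continuity controls those below. Thus $\chi_\delta\to\chi$ in $L^2(0,t_{\rm f})$. Also $x_{0,\delta}(t)\to x_0(t)$ in operator norm on $\mathcal H$, uniformly on $[0,t_{\rm f}]$.

Write $x_\delta=\bar x_\delta+X_\delta\zeta$ and $E(t)=\|X_\delta-X\|+|\bar x_\delta-\bar x|$. Subtracting the two integral equations and using Cauchy–Schwarz gives

$$
E(t)^2\le o(1)+\text{const}\int_0^tE(s)^2ds.
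$$

By Gronwall's inequality, $E\to0$ uniformly. The maps $X$ and $X_\delta$ have rank at most $N$, and the protocol has bounded variation. This proves (i).

For (ii), apply $\sqrt{2T}$ and $\sqrt{2T_\delta}$ to the same unit white noise. The resulting positions converge in mean square at each time, with uniformly bounded second moments. Dominated convergence in Eq. (5) proves (ii). ∎

## Appendix C: Proof of the symplectic inequalities

*Equation (13a).* Write $Sz=\alpha z+\beta\bar z$ with complex matrices $\alpha,\beta$. Preservation of the symplectic product of $z$ and $iz$ gives $|\alpha z|^2-|\beta\bar z|^2=|z|^2$. Also,

$$
\operatorname{tr}([n]S^{\mathsf T}[a]S)=2\sum_{i,j}a_in_j\big(|\alpha_{ij}|^2+|\beta_{ij}|^2\big).
$$

By bilinearity, it suffices to take $a_i=\mathbf1_{i>l}$ and $n_j=\mathbf1_{j\le r}$, with $r>l$. Consider the vectors $z$ supported on the first $r$ coordinates for which the first $l$ coordinates of $\alpha z$ vanish. They form a complex space of dimension at least $r-l$. Summing $|\alpha z|^2\ge|z|^2$ over an orthonormal basis of it gives $\sum_{i>l,\,j\le r}|\alpha_{ij}|^2\ge r-l$, as required.

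*Equation (13b).* Williamson's theorem [26] states that every positive definite $2d\times2d$ matrix $G$ admits a symplectic $R$ with $R^{\mathsf T}GR=[g]$ and $0<g_1\le\dots\le g_d$. Take $G=[a]+S^{\mathsf T}[a']S$. Applying Eq. (13a) to $R$ and to $SR$, with $n_j=1/g_j$, gives

$$
d\ge\sum_j\frac{a_j+a'_j}{g_j}.
$$

The arithmetic–geometric mean inequality yields $\prod_jg_j\ge\prod_j(a_j+a'_j)$. Finally, $\det G=\prod_jg_j^2$.

*Equation (13c).* Let $J$ be the standard symplectic matrix, $B=[\Omega]^{1/2}S[\Omega]^{-1/2}$ and $M=B^{\mathsf T}B$. Then $BJ[\Omega]B^{\mathsf T}=J[\Omega]$. Define

$$
A_s=M^{-s/2}(J[\Omega])^{-1}M^{-s/2}.
$$

The polar decomposition of $B$ shows that $A_1$ is orthogonally equivalent to $A_0$.

Let $\Pi$ project onto the first $r$ modes. These carry the $2r$ largest singular values of $A_0$. Apply the three-lines theorem to the exterior power $\wedge^{2r}A_s$, noting that imaginary powers of $M$ are unitary. For $0\le s\le1$,

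$$
|\det(\Pi A_s\Pi)|\le\|\wedge^{2r}A_s\|\le\|\wedge^{2r}A_0\|^{1-s}\|\wedge^{2r}A_1\|^s=|\det(\Pi A_0\Pi)|,
$$

with determinants taken on the range of $\Pi$. Since $\Pi$ commutes with $A_0$, the logarithmic derivative of the left side at $s=0$ is $-\operatorname{tr}(\Pi\ln M)$. It must be nonpositive. Every admissible $[n]$ is a nonnegative combination of such projections. ∎

## Appendix D: Entropy estimate for run-and-tumble noise

Under $\nu$, we construct a process close to $v$ that has the mean and covariance of an unperturbed RTP. The idea is borrowed from coupling proofs of transport inequalities [24], but only two moments need to match here.

Use units $\omega=\tau=1$, and take an interval $[t_0,t_1]$ containing the supports of the $e_i$. By Girsanov's theorem for point processes [27], each component flips under $\nu$ at a predictable rate $\rho_t/2$. The factor $\rho$ is bounded above and away from zero, and

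$$
\mathrm{KL}(\nu\Vert P)\ge\sum_{\rm components}\int_{t_0}^{t_1}\langle\psi(\rho_t)\rangle_\nu\,dt,\qquad\psi(\rho)=\tfrac12(\rho\ln\rho-\rho+1).
$$

We use the elementary bounds

$$
\psi\ge\frac{(\rho-1)^2}{4\max(1,\rho)},\qquad\psi\ge\tfrac12(\sqrt\rho-1)^2. \tag{D1}
$$

Write $\|\cdot\|$ for the norm of $L^2(\nu\otimes dt)$, summed over components.

*A bounded comparison process.* For one component, let $N_t$ count its flips. Define the martingale $d\mathcal M=-v_{t-}(dN_t-\rho_t\,dt/2)$. Its predictable quadratic variation has rate $\rho/2$, and $dv=-\rho v\,dt+2\,d\mathcal M$. Starting from $\tilde v(t_0)=v(t_0)$, set

$$
d\tilde v=-\tilde v\,dt+J\,d\mathcal M,\qquad J=\min(2-g_{t-},\,2/\rho),\qquad g=1-v\tilde v.
$$

Between flips, $\dot g=1-g-J\rho/2$ lies in $[-g,1-g]$. At a flip, $g$ becomes $2-g-J$. Hence $g$ stays in $[0,2]$, its left limits are below $2$, and $J>0$.

Since $g^2=(v-\tilde v)^2$, Itô's formula gives

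$$
\frac d{dt}\langle g^2\rangle_\nu=\big\langle-2g^2+2g(1-\rho)+\tfrac12\rho(2-J)^2\big\rangle_\nu.
$$

The expression being averaged is at most $-g^2+8\psi$, by Eq. (D1) and the following three cases.

- If $\rho\le1$, then $J=2-g$, and it is at most $-g^2+2(1-\rho)^2$.
- If $\rho>1$ and $J=2-g$, then $g\le2$ bounds it by $-\frac32g^2$.
- If $\rho>1$ and $J=2/\rho$, it is at most $-2g^2+2(\rho-1)^2/\rho$.

Integrating from $g(t_0)=0$ gives

$$
\|v-\tilde v\|=\|g\|\le2\sqrt{2\,\mathrm{KL}}. \tag{D2}
$$

*Restoring the covariance.* Define the deterministic function $\kappa(t)=\langle J^2\rho/4\rangle_\nu^{1/2}>0$, and let

$$
dw=-w\,dt+\kappa^{-1}J\,d\mathcal M,\qquad w(t_0)=v(t_0).
$$

The driving martingale has variance exactly $2$ per unit time. The martingales of different components are orthogonal. Therefore, as $t_0\to-\infty$, the mean of $(e_i,w)$ tends to zero and its variance tends to $\gamma_i^2$.

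Both branches of $J$ satisfy $|1-J\sqrt\rho/2|\le g/2+|1-\sqrt\rho|$. The Itô isometry, the triangle inequality and Eqs. (D1) and (D2) give

$$
\|w-\tilde v\|\le\|1-\kappa\|\le\tfrac12\|g\|+\|1-\sqrt\rho\|\le2\sqrt{2\,\mathrm{KL}}.
$$

Thus $\|v-w\|^2\le32\,\mathrm{KL}$. By Bessel's inequality, the same bound holds for $\sum_i\langle(e_i,v-w)^2\rangle_\nu$.

The mean square difference of two random variables is at least the squared difference of their means plus that of their standard deviations. Letting $t_0\to-\infty$ and restoring the unit $\omega^2\tau=D_v$ proves Lemma 4. ∎
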